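# Continuation and the Complexity of Coordinate Gradient Descent for ℓ₁-regularized Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for ℓ₁-regularized problems often reach a small regularization parameter μ through a sequence of larger ones. Yun and Toh found that this continuation strategy helps their coordinate gradient descent (CGD) method on least squares but hurts it on logistic regression, and they asked what could accelerate the latter. We analyze both problems for a fixed m × n matrix, perturbing only m + n numbers at random. For least squares, CGD with continuation converges linearly at a rate independent of μ, including the basis pursuit limit μ = 0. Without continuation it can need order 1/μ iterations. For separable logistic regression, order log(1/μ) iterations suffice without continuation, and no schedule improves this order. Squaring μ while doubling the iterate reduces it to log log(1/μ). The constants in the upper bounds are polynomial and involve no restricted isometry or Hoffman constant. The main tool is an area inequality showing that the optimal basis of the limiting linear program is well conditioned.

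**Key words.** Coordinate gradient descent, continuation, ℓ₁-regularization, basis pursuit, logistic regression, linear convergence, smoothed analysis

## 1 Introduction

Sparse recovery and feature selection lead to the problem

$$\min_{x\in\Re^n}\ F_\mu(x)\stackrel{\rm def}{=}f(x)+\mu P(x),\qquad P(x)\stackrel{\rm def}{=}\rho^T|x|, \tag{1}$$

where $f$ is smooth and convex and $\rho$ is a vector of positive weights. We write $x(\mu)$ for a minimizer. The two main cases are linear least squares,

$$f(x)=\tfrac12\|Ax-b\|^2, \tag{2}$$

and logistic regression,

$$f(x)=\sum_{i=1}^m \ell(a_i^Tx/b_i),\qquad \ell(z)=\log(1+e^{-z}). \tag{3}$$

In (3), the rows $a_i^T$ of $A\in\Re^{m\times n}$ are the examples multiplied by their labels, and $b_i>0$ is a scale factor. As $\mu\downarrow0$, the two problems are governed by the basis pursuit and maximum margin linear programs

$$\min\{P(x)\mid Ax=b\}, \tag{4}$$

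$$\min\{P(x)\mid Ax\ge b\}. \tag{5}$$

Hale, Yin and Zhang [12] accelerated iterative thresholding by continuation, which lowers μ in stages and uses warm starts. Yun and Toh [21] used it in the CGD method of Tseng and Yun [17]. They observed a gain on least squares and a loss on logistic regression, and closed by asking for other ways to accelerate the logistic case.

Existing theory does not settle either point. The linear rates in [12, 17, 21] concern a fixed μ. Estimates based on Hoffman's lemma involve the worst square submatrix of $A$, which is exponentially ill conditioned even for Gaussian matrices [15]. Xiao and Zhang [19] justified continuation under a restricted eigenvalue condition. Polynomial bounds for first-order methods on linear programs are known when the whole matrix is random [20] or is perturbed in every entry [3]. Li and Singer [14] bound the complexity of the lasso path in the latter model, and Cortild and Cartis [7] give smoothed bounds for gradient methods. Perturbing every entry, however, destroys the sparsity or fast transform that makes a first-order method attractive.

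We leave $A$ unchanged and let only $b$ and $\rho$ be slightly random. There are three results.

First, the optimal basis of (4) or (5) is well conditioned with high probability, however bad the other submatrices are (Theorem 3.1).

Second, CGD with continuation converges linearly on least squares at a rate independent of μ (Theorem 4.2). In particular, it solves (4) with polynomial smoothed complexity. For Gaussian compressed sensing, the error decreases to the noise level at a dimension-free rate wherever ℓ₁ recovery succeeds (Theorem 4.3).

Third, we show why continuation cannot do the same for separable logistic regression, and we give a scheme that does accelerate it (Theorems 5.1 and 5.2).

The table lists the iterations needed for $\|x^k-x(\mu)\|\le\varepsilon$. The polynomial factor $Q$ is specified in Section 3.

| | fixed μ | continuation | squaring continuation |
|---|---|---|---|
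| least squares | can be $\Omega(1/\mu)$ | $Q\log\frac2\varepsilon$ | |
| separable logistic | $Q(\log\frac1\mu+\log\frac1\varepsilon)$ | $\Omega(\log\frac1\mu)$ for every schedule | $Q(\log\log\frac1\mu+\log\frac1\varepsilon)$ |

Several ideas come from earlier work. Restarting under a sharpness condition is used in [10, 16], and sharpness of recovery problems is studied in [8, 16]. The closest antecedents of Theorem 3.1 are the simplex analyses [5, 13], which also leave the matrix unperturbed, and the qualitative nondegeneracy theorem of [9]. Our proofs use the area formula for monotone maps [1] and the conditioning arguments behind isolation lemmas [6]. Steps scaled by the logistic loss appear in [4]. Wang, Min and Wu [18] rescale iterates to maximize the Euclidean margin at a linear rate, with data-dependent constants.

Section 2 describes the method, and Section 3 studies the linear programs. Sections 4 and 5 treat the two losses. Section 6 states what remains open.

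In our notation, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathcal N=\{1,\dots,n\}$, $\mathbf 1$ is the vector of ones, and $A^+$ is the pseudoinverse. The submatrix of $A$ with rows $I$ and columns $S$ is $A_{IS}$.

## 2 Block Coordinate Gradient Descent Method

In this section we fix the normalization, recall the method, and estimate one iteration. Assumptions 1 and 2 hold throughout.

**Assumption 1** *We have $\|A\|\le1$ and $\rho\in[1,2]^n$. For (2), $A$ has rank $m$, $b\ne0$, and $\chi\stackrel{\rm def}{=}\|A^+\|$. For (3), $b\in[1,2]^m$ and $A\hat z\ge\mathbf 1$ for some $\hat z$, and $\chi\stackrel{\rm def}{=}\|\hat z\|$.*

Thus $\chi\ge1$ is an ordinary condition number or an inverse margin. It equals 1 for matrices with orthonormal rows, as in the compressed sensing experiments of [21]. We have $P(x)\ge\|x\|$, and $P$ is Lipschitz with constant $L\stackrel{\rm def}{=}2\sqrt n$.

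For a diagonal $H\succ0$ and $\mathcal J\subseteq\mathcal N$, let $d^H(x;\mathcal J)$ and $q^H(x;\mathcal J)$ be the minimizer and the minimum value of

$$\nabla f(x)^Td+\tfrac12d^THd+\mu P(x+d)-\mu P(x)$$

over vectors $d$ supported on $\mathcal J$. Fix $\upsilon\in(0,1]$ and $\beta,\sigma\in(0,1)$.

**CGD iteration with parameter μ:**

1. Choose $H$ and $\mathcal J$ satisfying the Gauss-Southwell-q rule $q^H(x;\mathcal J)\le\upsilon\,q^H(x;\mathcal N)$.
2. Set $d=d^H(x;\mathcal J)$ and $\Delta=\nabla f(x)^Td+\mu P(x+d)-\mu P(x)$.
3. Set $x^+=x+\alpha d$, where $\alpha$ is the largest of $1,\beta,\beta^2,\dots$ with $F_\mu(x+\alpha d)\le F_\mu(x)+\sigma\alpha\Delta$.

Any block containing the best single coordinate satisfies the rule with $\upsilon=1/n$. This covers greedy coordinate descent and the thresholded Gauss-Southwell-q rule implemented in [21].

**Assumption 2** *For constants $0<\underline\zeta\le1\le\bar\zeta$, the diagonal entries of $H$ lie in $[\underline\zeta\lambda,\bar\zeta\lambda]$. Here $\lambda=1$ for (2) and $\lambda=f(x)+L\mu$ for (3).*

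Since $0\le\ell''\le|\ell'|=1-e^{-\ell}\le\ell$, the function (3) satisfies

$$\|\nabla f(x)\|\le f(x),\qquad \|\nabla^2f(x)\|\le f(x),\qquad f(y)\le e^{\|y-x\|}f(x). \tag{6}$$

Hence the Hessian diagonal used in [21] satisfies Assumption 2 once its absolute floor $10^{-10}$ is replaced by $\underline\zeta\lambda$.

The next lemma contains all that we use about the method.

**Lemma 2.1** *Let $c=\beta\sigma(1-\sigma)\upsilon\underline\zeta/(3\bar\zeta)$. An iteration does not increase $F_\mu$, and the following hold.*

**(a)** *$\|x^+-x\|\le(\|\nabla f(x)\|+L\mu)/(\underline\zeta\lambda)$. For (3), this is at most $1/\underline\zeta$.*

**(b)** *If $\gamma=F_\mu(x)-F_\mu(z)>0$, then*

$$F_\mu(x)-F_\mu(x^+)\ge c\min\Big\{\gamma,\ \frac{\gamma^2}{\lambda\|x-z\|^2}\Big\}.$$

**Proof.** By [21, Lemma 2.1], $\Delta\le-d^THd$. Thus $\underline\zeta\lambda\|d\|^2\le|\Delta|\le(\|\nabla f(x)\|+L\mu)\|d\|$. With (6), this proves the bounds in (a) for $\|d\|$, and hence for $\|x^+-x\|$.

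For $\alpha\le\underline\zeta$, the Hessian has norm at most $3\lambda$ on $[x,x+\alpha d]$. Convexity of $P$ gives

$$F_\mu(x+\alpha d)-F_\mu(x)\le\alpha\Delta+\tfrac32\lambda\alpha^2\|d\|^2\le\alpha\Delta\big(1-3\alpha/(2\underline\zeta)\big).$$

The accepted stepsize is therefore at least $\frac23\beta(1-\sigma)\underline\zeta$. Also $|\Delta|\ge|q^H(x;\mathcal J)|\ge\upsilon|q^H(x;\mathcal N)|$. Testing the full subproblem with $\tau(z-x)$, where $\tau=\min\{1,\gamma/(\bar\zeta\lambda\|x-z\|^2)\}$, gives $|q^H(x;\mathcal N)|\ge\tau\gamma/2$. These estimates prove (b). ∎

## 3 Conditioning Analysis

In this section we study (4) and (5). For $K\ge1$, call a solution $\bar x$ *$K$-sharp* if

$$L\|x-\bar x\|\le K\,\big(P(x)-P(\bar x)\big)\quad\text{for every feasible }x. \tag{7}$$

**Assumption 3** *The matrix $A$ is fixed. The numbers $b_1,\dots,b_m,\rho_1,\dots,\rho_n$ are independent random variables with densities at most $\phi$, and $\|b\|_\infty\le2$.*

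For example, each number may be uniform on an arbitrarily placed interval of length $1/\phi$ within its allowed range. Necessarily $\phi\ge1$. Random weights are equivalent to a random rescaling of the columns.

We write $Q$ for any quantity bounded by a fixed polynomial in $m,n,\chi,\phi,1/c$ and $1/\delta$, where $\delta\in(0,1)$ is a failure probability. Its value may change from line to line. It never depends on μ or ε.

### 3.1 Known Results

The dual of (4) maximizes $b^Tu$ subject to $|A^Tu|\le\rho$. The dual of (5) also requires $u\ge0$.

By linear programming theory there is an optimal basis. It consists of a nonsingular submatrix $A_{IS}$ and signs $s\in\{\pm1\}^S$, where $I$ contains all rows in the case (4). With $M=A_{IS}^{-1}$, the primal and dual solutions are

$$\bar x_S=Mb_I,\qquad \bar u_I=M^T(s_j\rho_j)_{j\in S}, \tag{8}$$

with all other components zero. We set $M_{ji}=0$ if $j\notin S$ or $i\notin I$.

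Outside finitely many hyperplanes of data $(b,\rho)$, the basis is nondegenerate:

- $s_j\bar x_j>0$ for $j\in S$, and $|A^T\bar u|_j<\rho_j$ for $j\notin S$;
- in (5), $\bar u_i>0$ for $i\in I$, and $a_i^T\bar x>b_i$ for $i\notin I$.

Call such data *regular*. For regular data both solutions are unique, and the same basis remains optimal nearby.

If $\|b\|_\infty\le2$, then

$$P(\bar x)\le R,\qquad\|\bar u\|_\infty\le R/2,\qquad R\stackrel{\rm def}{=}2L\chi\sqrt m. \tag{9}$$

Indeed, $A^+b$ is feasible for (4) and $2\hat z$ is feasible for (5). Moreover $\|\bar u\|\le\chi\|A^T\bar u\|\le\chi L$ in (4), while $\mathbf 1^T\bar u\le\bar u^TA\hat z\le\chi L$ in (5).

We also need Gordon's theorem [11].

**Proposition 3.1** *Let $T$ be a closed subset of the unit sphere in $\Re^n$, and let $w(T)=\mathbb E\max_{h\in T}g^Th$ for a standard Gaussian vector $g$. For $r>0$, a standard Gaussian $m\times n$ matrix $Z$ satisfies $\min_{h\in T}\|Zh\|\ge\sqrt{m-1}-w(T)-r$ with probability at least $1-e^{-r^2/2}$.*

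### 3.2 New Results

There may be exponentially many bases, so a union bound over them is useless. Instead we vary one component of $b$ and one of $\rho$ together. The square of an entry of $M$ then becomes the Jacobian determinant of a monotone planar map.

**Theorem 3.1** *Under Assumption 3, the following hold for both (4) and (5).*

**(a)** *For all $i,j$ and every Borel set $E\subseteq\Re^2$,*

$$\mathbb E\big[M_{ji}^2\,1\{(\bar u_i,|\bar x_j|)\in E\}\big]\le\phi^2\,{\rm area}(E). \tag{10}$$

*In particular, $\mathbb E\|M\|_F^2\le mn\phi^2R^2$.*

**(b)** *With probability at least $1-\delta$, the solution is $K_\delta$-sharp, where*

$$K_\delta=2L\phi^3R^2(3mn/\delta)^{3/2}.$$

**Proof.** (a) Let $(x,u)$ and $(x',u')$ be primal-dual solutions for the data $(b,\rho)$ and $(b',\rho')$. By strong duality,

$$(b-b')^T(u-u')-(\rho-\rho')^T(|x|-|x'|)=(\rho'^T|x|-b^Tu')+(\rho^T|x'|-b'^Tu).$$

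The first term on the right is nonnegative because $b^Tu'\le u'^TAx\le\rho'^T|x|$. The second is nonnegative by symmetry.

Fix all data except $b_i$ and $\rho_j$. The identity shows that

$$T(b_i,\rho_j)=(\bar u_i,-|\bar x_j|)$$

is monotone on the open set of regular interior points of the data rectangle. By (8), $T$ is locally affine there, with

$$DT=\begin{pmatrix}0&s_jM_{ji}\\-s_jM_{ji}&0\end{pmatrix},\qquad\det DT=M_{ji}^2.$$

We claim that $T$ is injective where $\det DT\ne0$. Suppose that $T(z)=T(z')$ and $DT(z)$ is nonsingular. For every $w$ and all small τ of either sign,

$$0\le(T(z+\tau w)-T(z'))^T(z+\tau w-z')=\tau\,(DT(z)w)^T(z-z')+O(\tau^2).$$

The linear term must vanish for every $w$, so $z=z'$.

By change of variables, the integral of $M_{ji}^2$ over the set where $(\bar u_i,|\bar x_j|)\in E$ is at most ${\rm area}(E)$. The conditional density of $(b_i,\rho_j)$ is at most $\phi^2$, which proves (10). By (9), the choice $E=[-R/2,R/2]\times[0,R]$ gives the second assertion.

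(b) Let $\omega=\delta/(3mn\phi^2R)$. We exclude three events, each of probability at most $\delta/3$.

The first is $\|M\|>\phi R\sqrt{3mn/\delta}$. Its probability is bounded by (a) and Markov's inequality.

The second is that $\rho_j-|A^T\bar u|_j\le\omega$ for some $j\notin S$. Fix all data except $\rho_j$. If $j\notin S$, raising $\rho_j$ leaves the solution pair optimal. Hence all regular values of $\rho_j$ with $j\notin S$ have the same $\bar u$. The event for this $j$ thus confines $\rho_j$ to an interval of length ω. Its total probability is at most $n\phi\omega\le\delta/3$.

The third, needed only for (5), is that $\bar u_i\le\omega$ for some $i\in I$. Since $\|A\|\le1$, we have $\sum_jM_{ji}^2\ge1$ for $i\in I$. Summing (10) with $E=[0,\omega]\times[0,R]$ bounds the probability by $mn\phi^2R\omega=\delta/3$.

Suppose none of these events occurs. Let $x$ be feasible and $h=x-\bar x$. Then

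$$P(x)-P(\bar x)=\sum_j\big(\rho_j|x_j|-(A^T\bar u)_jx_j\big)+\bar u^T(Ax-b)\ge\omega\big(\|h_{S^c}\|+\|(Ah)_I\|\big),$$

where $Ah=0$ in the case (4). Also $h_S=M((Ah)_I-A_{IS^c}h_{S^c})$ and $\|M\|\ge1$. Therefore

$$\|h\|\le2\|M\|\big(\|h_{S^c}\|+\|(Ah)_I\|\big),$$

and (7) holds with $K=2L\|M\|/\omega\le K_\delta$. ∎

**Remark 1** Neither perturbation can be dropped. With fixed equal weights, two equal columns can make the solution nonunique for every $b\neq0$. With fixed $b$, the constant $K$ can be exponential for all weights in a box, as follows.

Index the rows by $0,\dots,p$, with $p\ge2$. Take $b_i=4^{-i}$ and the columns

$$e_0,\qquad e_0+e_1,\qquad e_0+e_{i+1}\pm\tfrac32e_i\quad(1\le i<p).$$

Before normalization, $\|A^+\|\le2$ and $\|A\|=O(\sqrt p)$. Let the first weight lie in $[1,1.01]$ and all others in $[1.1,1.11]$.

Choose $u_0,u_1,\dots$ successively, making $u_i$ as large as the upper constraints from columns with last nonzero row $i$ allow. By induction, $|u_i|\le0.11$ for $i\ge1$, so $u$ is dual feasible. Let $S$ contain one tight column for each $i$. The equations $A_Sx=b$ read

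$$x_p=b_p,\qquad x_i\pm\tfrac32x_{i+1}=b_i\quad(1\le i<p),\qquad \textstyle\sum_{i\ge0}x_i=1.$$

They give $0<x_i\le2b_i$ for $i\ge1$, and $x_0>0$. So this basis is optimal, and $\|M\|\ge(3/2)^{p-1}$.

For a unit vector $r$, put $h=Mr-A^+r\in\ker A$. Adding (7) at $\bar x\pm\tau h$ for small τ gives $\|h\|\le K\|h_{S^c}\|\le2K$. Hence $2(K+1)\ge(3/2)^{p-1}$.

Sharpness will locate $x(\mu)$ within a ball. The next lemma gives quadratic growth inside that ball, with a constant determined by its radius. It will be used in the last stage of each method.

**Lemma 3.1** *Suppose Assumption 3 holds. Fix $\mu>0$, $K\ge1$ and $D>0$, and put $\Phi=F_\mu/\mu$. Let $\mathcal E$ be an event on which some point $z$ satisfies*

$$K(\Phi(x)-\Phi(z))\ge\|x-z\|-D\quad\text{for all }x. \tag{11}$$

*Let $\Gamma=64n\phi KD/\delta$. Then on $\mathcal E$, outside an event of probability at most δ, the minimizer is unique and, for all $x$,*

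$$\|x-x(\mu)\|^2\le36n(\Gamma+2K^2\gamma)\gamma,\qquad\gamma=\Phi(x)-\min\Phi. \tag{12}$$

**Proof.** Fix $j$ and all data except $\rho_j$. Let $V(r)$ be the minimum of Φ when $\rho_j=r>0$. The function $V$ is concave, and $|x_j|$ is a supergradient at $r$ for every corresponding minimizer $x$. Let $\pi=-V''$, a nonnegative measure.

Suppose $\mathcal E$ holds at $r$. If $\rho_j$ changes by at most $1/(2K)$, then (11) keeps every minimizer within $2D$ of $z$. So the open interval of length $1/K$ centered at $r$ has π-measure at most $4D$. Let $U\subseteq[\frac12,\frac52]$ be the union of these intervals.

Every finite family of intervals has a subfamily with the same union that covers no point more than twice. Each compact subset of $U$ is therefore covered by at most $4K$ of our intervals. Hence $\pi(U)\le16KD$.

Call $r$ *bad* if $\mathcal E$ holds at $r$ and $\pi((r-\tau,r+\tau))>\Gamma\tau$ for some $0<\tau\le1/(2K)$. The same covering argument bounds the Lebesgue measure of the bad set by $4\pi(U)/\Gamma$. Thus some weight is bad with probability at most $64n\phi KD/\Gamma=\delta$.

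Suppose $\mathcal E$ holds and no weight is bad, and let $x^*$ be a minimizer. Then $V$ is differentiable at $r=\rho_j$. For $0<\tau\le1/(2K)$ and every $x$,

$$V(r)\pm\tau|x_j^*|-\Gamma\tau^2/2\le V(r\pm\tau)\le V(r)+\gamma\pm\tau|x_j|.$$

Optimizing over τ gives $\big||x_j|-|x_j^*|\big|\le\kappa$, where $\kappa=\sqrt{2\Gamma\gamma}+2K\gamma$.

If $x_jx_j^*<0$, apply this bound to the point of $[x^*,x]$ whose $j$th component is zero. Its gap is at most γ, so $|x_j^*|\le\kappa$. In all cases $|x_j-x_j^*|\le3\kappa$. Squaring and summing gives (12), which implies uniqueness. ∎

## 4 Complexity I (ℓ₁-regularized linear least squares problem)

In this section $f$ is given by (2).

### 4.1 The CGD Method with Continuation

**Continuation with target $\mu\ge0$ and stage length $N$:** For $j=0,1,\dots$, perform $N$ CGD iterations with parameter

$$\mu_j=\max\{2^{-j}(\|b\|+\|x^0\|)/L,\ \mu\}.$$

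Each stage starts where the previous one ended.

The first theorem is deterministic and allows noise in $b$.

**Theorem 4.1** *Let $\bar x$ be a $K$-sharp solution of (4) with right-hand side $A\bar x$, and suppose $\|b-A\bar x\|\le L\mu$. If $N\ge6000\chi^2K^2/c$, then every iterate of stage $j$ satisfies*

$$\|x^k-\bar x\|\le36K\chi^2L\mu_j.$$

**Proof.** For a positive $\eta\ge\mu$, define

$$G_\eta(x)=\frac{F_\eta(x)-\eta P(\bar x)}{(L\eta)^2},\qquad y=\frac{\|Ax-b\|}{L\eta},\qquad h=x-\bar x.$$

Applying (7) at $x-A^+Ah$ gives $P(x)-P(\bar x)\ge L\|h\|/K-2L\chi\|Ah\|$. Moreover $\|Ah\|\le L\eta(y+1)$ and $2\chi(y+1)\le y^2/4+6\chi^2$. Hence

$$G_\eta(x)\ge\frac{y^2}4+\frac{\|h\|}{KL\eta}-6\chi^2,\qquad G_\eta(\bar x)\le\tfrac12. \tag{13}$$

Call $x$ *centered* for η if $G_\eta(x)\le\chi^2$. If instead $G=G_\eta(x)>\chi^2$, then

$$F_\eta(x)-F_\eta(\bar x)\ge(L\eta)^2G/2,\qquad\|h\|\le7KL\eta G.$$

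By Lemma 2.1(b), an iteration then lowers $G_\eta$ by at least $c/(196K^2)$. So a stage that starts with $G_\eta\le30\chi^2$ ends at a centered point.

The first stage starts with $G_{\mu_0}(x^0)\le3/2$. At a centered point, (13) gives $y^2\le28\chi^2$. Thus, for $1\le\theta\le2$,

$$G_{\eta/\theta}(x)=\theta G_\eta(x)+\theta(\theta-1)y^2/2\le30\chi^2.$$

By induction, $G_{\mu_j}\le30\chi^2$ throughout stage $j$. Now (13) gives the claim. ∎

The next theorem is our main result for least squares. Here $x(0)$ denotes the solution of (4).

**Theorem 4.2** *Suppose Assumption 3 holds, $0\le\mu\le1$, and $\|x^0\|\le R$. Use continuation with $N=\lceil6000\chi^2K_{\delta/2}^2/c\rceil$. With probability at least $1-\delta$,*

$$\|x^k-x(\mu)\|\le Q\,e^{-k/Q}\quad\text{for all }k\ge0.$$

**Proof.** Put $K=K_{\delta/2}$. By Theorem 3.1, the event $\mathcal E$ that $\bar x=x(0)$ is $K$-sharp has probability at least $1-\delta/2$. For $\mu=0$, Theorem 4.1 finishes the proof.

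Let $\mu>0$, and let $j^*$ be the first index with $\mu_j=\mu$. The point $x(\mu)$ is centered for μ. By (13) and Theorem 4.1, the iterates of a stage $j\le j^*$ satisfy

$$\|x^k-x(\mu)\|\le43K\chi^2L\mu_j\le Q\,2^{-j}.$$

By (13), condition (11) holds on $\mathcal E$ with $z=\bar x$ and $D=6K\chi^2L^2\mu$. Apply Lemma 3.1 with $\delta/2$. At centered points, $\gamma\le7\chi^2L^2\mu$. Both Γ and γ are therefore at most $Q\mu$, and (12) becomes

$$\|x-x(\mu)\|^2\le Q\,(F_\mu(x)-\min F_\mu).$$

All iterates after stage $j^*$ are centered. By Lemma 2.1(b), each further iteration multiplies the objective gap by at most $1-1/Q$. At the end of stage $j^*$, this gap is at most $7\chi^2L^2\mu^2\le Q4^{-j^*}$. Since $N\le Q$, the estimates for the two phases give the result. ∎

**Remark 2** Theorems 4.1 and 4.2 use only the descent property and Lemma 2.1(b). They therefore also hold for the exact line search used in [21].

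**Remark 3** The method identifies the optimal basis of (4). Each row of $A_{IS}^{-1}$ has norm at least 1. So (10), with $E=[-R/2,R/2]\times[0,\omega]$, shows that $\min_{j\in S}|\bar x_j|\ge\delta/(mn\phi^2R)$ with probability at least $1-\delta$. For $\mu=0$, with probability at least $1-2\delta$, the $m$ largest components of $|x^k|$ thus index $S$ after $Q$ iterations. One linear system then gives the exact solution.

### 4.2 The CGD Method without Continuation

The next proposition shows that, once the residual is small, the iterates move with speed $O(\mu)$.

**Proposition 4.1** *For a fixed parameter $\mu>0$,*

$$\|x^k-x^0\|\le C\,(\|Ax^0-b\|+kL\mu),$$

*where $C$ depends only on χ and the parameters of the method.*

**Proof.** Let $r=\|Ax-b\|$, let $r^+$ be its next value, and put $B=64\chi^2/(c\underline\zeta)$. By Lemma 2.1(a), the step has length at most $(r+L\mu)/\underline\zeta$.

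Suppose $r\ge BL\mu$. Take $z=x-A^+(Ax-b)$ in Lemma 2.1(b). Then $\|x-z\|\le\chi r$ and $\gamma\ge r^2/4$, so $F_\mu$ decreases by at least $cr^2/(16\chi^2)$. The penalty changes by at most $2L\mu r/\underline\zeta\le cr^2/(32\chi^2)$. Hence $r^+\le(1-c/(32\chi^2))r$.

If $r<BL\mu$, the step bound gives $r^+\le3BL\mu/\underline\zeta$. So in both cases

$$r^+\le\big(1-c/(32\chi^2)\big)r+3BL\mu/\underline\zeta.$$

Sum this recurrence, and then sum the step lengths. ∎

If $\bar x$ is sharp, then $x(\mu)\to\bar x$ by (13). From any $x^0\ne\bar x$ with $Ax^0=b$, the method therefore needs $\Omega(1/\mu)$ iterations to halve its distance to $x(\mu)$. Under Assumption 3, this applies almost surely to $x^0=A^+b$ whenever $m<n$ and $A$ has no zero column. Indeed, $A^+b$ then has $n$ nonzero components and $\bar x$ has $m$. Theorem 4.2 covers the same starting point.

Greedy selection from $x^0=0$ does not remove the obstruction. Take

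$$A=\frac12\begin{pmatrix}1&0&2^{-1/2}\\0&1&2^{-1/2}\end{pmatrix},$$

with $b$ near $(1,1)$ and ρ near $(1,1,2)$. Use the Hessian diagonal, $\sigma<1/2$, and the best single coordinate. For small μ, the first iterate is near $(0,0,2\sqrt2)$. Its residual can be made arbitrarily small by shrinking the neighborhood of the data. Its weighted norm is near $4\sqrt2$, whereas the feasible point $(2b_1,2b_2,0)$ has weighted norm near 4. Proposition 4.1, applied from $x^1$, gives an $\Omega(1/\mu)$ lower bound on an open set of data.

### 4.3 Compressed Sensing

When ℓ₁ minimization recovers a signal $x^\natural$, randomness in $b$ is unnecessary. For $0<\varrho<1$ and a standard normal variable $g$, let

$$\psi(\varrho)=\min_{\tau\ge0}\big\{\varrho(1+\tau^2)+(1-\varrho)\,\mathbb E(|g|-\tau)_+^2\big\}.$$

This is the Donoho–Tanner threshold for $m/n$ at sparsity $\varrho n$; see [2].

**Theorem 4.3** *Fix $x^\natural$, and consider (4) with right-hand side $Ax^\natural$.*

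**(a)** *Let $\rho=\mathbf 1$, and obtain $A$ by orthonormalizing the rows of a Gaussian matrix. Suppose $x^\natural$ has at most $\varrho n$ nonzero components and $m\ge\vartheta n$, where $\vartheta>\psi(\varrho)$. With probability $1-e^{-\Omega(n)}$, $x^\natural$ is a $K$-sharp solution, with $K$ depending only on $\varrho$ and $\vartheta$.*

**(b)** *Let $A$ be fixed, and let the weights be independent with densities at most φ. With probability at least $1-\delta$, either $x^\natural$ is not a solution or it is $(12n^2\phi/\delta)$-sharp.*

**Proof.** (a) Let τ attain $\psi(\varrho)$. Choose $\theta\in(0,1]$ with $\sqrt{\psi(\varrho)}+\tau\theta<\sqrt\vartheta$. Let $T$ consist of the unit vectors $h$ with $z^Th\le\theta\sqrt n$ for all $z\in\partial P(x^\natural)$.

For $h\in T$ and a standard Gaussian vector $g$,

$$g^Th\le{\rm dist}(g,\tau\partial P(x^\natural))+\tau\theta\sqrt n.$$

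Computing coordinate by coordinate, the expected squared distance is at most $n\psi(\varrho)$. Thus $w(T)\le(\sqrt{\psi(\varrho)}+\tau\theta)\sqrt n$. By Proposition 3.1, $\ker A$ misses $T$ with probability $1-e^{-\Omega(n)}$. The subgradient inequality then gives (7) with $K=2/\theta$.

(b) The positive weight vectors for which $x^\natural$ is optimal form a convex set $\mathcal C$. Put $\omega=\delta/(2n\phi)$. Each coordinate line meets $\mathcal C$ in an interval. So with probability at least $1-2n\phi\omega=1-\delta$, either $\rho\notin\mathcal C$ or $\rho\pm\omega e_j\in\mathcal C$ for all $j$.

In the latter case, every feasible $x$ satisfies $\omega\big||x_j|-|x_j^\natural|\big|\le P(x)-P(x^\natural)$. The sign argument in Lemma 3.1 gives $\omega|x_j-x_j^\natural|\le3(P(x)-P(x^\natural))$. Hence (7) holds with $K=3\sqrt nL/\omega=12n^2\phi/\delta$. ∎

In case (a), Theorem 4.1 with $x^0=0$ gives

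$$\|x^k-x^\natural\|\le C\big(2^{-k/N}\|b\|+\sqrt n\,\mu\big)\quad\text{whenever }L\mu\ge\|b-Ax^\natural\|.$$

For fixed method parameters, including υ, both $C$ and $N$ are independent of $n$. The Gaussian experiments of [21] lie in this region: they have $m/n=0.25$ and $\psi(160/4096)<0.18$.

## 5 Complexity II (ℓ₁-regularized logistic regression problem)

In this section $f$ is given by (3), $\bar x$ solves (5), and $t=\log(1/\mu)>0$.

### 5.1 Growth of the Objective

Define

$$G_t(x)=e^tf(x)+P(x)-tP(\bar x),\qquad W=8R^2.$$

Thus $G_t$ differs from $F_\mu/\mu$ by a constant. Call $x$ *centered* for $t$ if $G_t(x)\le W$. The next lemma is the counterpart of (13).

**Lemma 5.1** *If $\bar x$ is $K$-sharp, then*

$$G_t(x)\ge\tfrac12e^tf(x)+\|x-t\bar x\|/K-W,\qquad G_t(t\bar x)\le W/2. \tag{14}$$

*An iteration from a point that is not centered lowers $G_t$ by at least*

$$\frac{c}{16K^2(e^tf(x)+L)}\ \ge\ \frac c{80K^2G_t(x)}. \tag{15}$$

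**Proof.** Since $\ell(z)\le e^{-z}$, we have $G_t(t\bar x)\le m\le W/2$.

Let $y_0=\max_i(t-a_i^Tx/b_i)_+$ and $y=\min\{y_0,t\}$. We claim that

$$P(x)-tP(\bar x)\ge\|x-t\bar x\|/K-2Ry.$$

If $y_0\le t$, apply (7) to the feasible point $(x+y\bar x)/t$, and use $\|\bar x\|\le P(\bar x)\le R$. If $y_0>t$, use $P(x)\ge\|x\|\ge\|x-t\bar x\|-tR$.

If $y>0$, then $f(x)\ge\ell(t-y)\ge e^{y-t}/2$. Hence, for all $y\ge0$,

$$\tfrac12e^tf(x)\ge y^2/8\ge2Ry-W.$$

Together with the claim, this proves (14).

If $G=G_t(x)>W$, then (14) gives $G-G_t(t\bar x)\ge G/2$ and $\|x-t\bar x\|\le2KG$. It also gives $\lambda/\mu=e^tf(x)+L\le5G$. Lemma 2.1(b) with $z=t\bar x$ yields (15). ∎

**Lemma 5.2** *Suppose Assumption 3 holds, and fix $t$. With probability at least $1-\delta$, the solution $\bar x$ is $K_{\delta/2}$-sharp and every run with parameter $\mu=e^{-t}$ from a centered point satisfies $\|x^k-x(\mu)\|\le Qe^{-k/Q}$.*

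**Proof.** Put $K=K_{\delta/2}$. On the sharpness event of Theorem 3.1, (14) implies (11) with $z=t\bar x$ and $D=2KW$. Apply Lemma 3.1 with $\delta/2$.

At centered points, $\gamma=G_t(x)-\min G_t\le2W$ and $\lambda/\mu\le5W$. Thus (12) gives $\|x-x(\mu)\|^2\le Q\gamma$. By Lemma 2.1(b), each iteration multiplies γ by at most $1-1/Q$. ∎

### 5.2 The Effect of Continuation

The next theorem shows that the scaled method already attains the order in μ that continuation could provide.

**Theorem 5.1** *Let $x^0=0$ and $t\ge2$.*

**(a)** *Suppose Assumption 3 holds and the parameter is fixed at μ. With probability at least $1-\delta$, for every $\varepsilon\in(0,1)$,*

$$\|x^k-x(\mu)\|\le\varepsilon\quad\text{whenever}\quad k\ge Q\big(t+\log(1/\varepsilon)\big).$$

**(b)** *For any data and any sequence of parameters, even an adaptive one, $\|x^k-x(\mu)\|\le1$ requires*

$$k\ge\underline\zeta\,\big(t-\log(2+3tL\chi)-1\big).$$

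**Proof.** (a) Work on the event of Lemma 5.2. It suffices to reach a centered point in $Qt$ iterations.

We have $\ell(z)-\ell(z+1)\ge|\ell'(z)|/e\ge\ell(z)/(e(1+\ell(z)))$. Every iterate satisfies $f(x)\le F_\mu(0)\le m$, so

$$f(x)-f(x+\bar x)\ge f(x)/(6m).$$

Suppose $f(x)\ge12mR\mu$. Then $F_\mu(x)-F_\mu(x+\bar x)\ge f(x)/(12m)$ and $\lambda\le2f(x)$. Lemma 2.1(b) gives

$$F_\mu(x)-F_\mu(x^+)\ge\theta f(x),\qquad\theta=c/(288m^2R^2). \tag{16}$$

Put $k_1=\lceil2(t+\log m)/\theta\rceil$ and $B=Lk_1/\underline\zeta+12mR$. By Lemma 2.1(a), $P(x^k)\le B$ for $k\le k_1$.

During these iterations, $F_\mu(x)>2\mu B$ implies $f(x)\ge F_\mu(x)/2\ge12mR\mu$. In that case (16) multiplies $F_\mu$ by at most $1-\theta/2$. Since $me^{-\theta k_1/2}\le\mu$, it follows that $F_\mu(x^{k_1})\le2\mu B$. Thus $G_t(x^{k_1})\le2B\le Qt$.

Each later iteration from a point that is not centered lowers $G_t$ by at least $1/Q$. This follows from (16) if $e^tf(x)\ge12mR$, and from the first bound in (15) otherwise. So a centered point is reached within $Qt$ iterations.

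(b) We have $f(x(\mu))\le F_\mu(2t\hat z)\le\mu(m+2tL\chi)$. By (6), $f(x(\mu))\ge e^{-\|x(\mu)\|}m\log2$. Hence $\|x(\mu)\|\ge t-\log(2+3tL\chi)$. By Lemma 2.1(a), $\|x^k\|\le k/\underline\zeta$ whatever parameters are used. ∎

### 5.3 Squaring Continuation

The obstruction in Theorem 5.1(b) is the distance to the solution, which grows like $t$. By (14), centered points stay within a bounded distance of $t\bar x$. This suggests multiplying $t$ and the iterate by the same factor.

**Squaring continuation with target $\mu=e^{-t}$ and stage length $N$:** Let $J=\lceil\log_2t\rceil$, $t_j=2^{j-J}t$, and $x^0=0$. For $j=1,\dots,J$:

1. Replace $x$ by $2x$.
2. Perform $N$ CGD iterations with parameter $e^{-t_j}$.

Then continue iterating with parameter μ.

**Theorem 5.2** *Suppose Assumption 3 holds and $t\ge2$. Let $N=\lceil2\cdot10^5K_{\delta/2}^2W^4/c\rceil$. With probability at least $1-\delta$, for every $\varepsilon\in(0,1)$, squaring continuation satisfies*

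$$\|x^k-x(\mu)\|\le\varepsilon\quad\text{whenever}\quad k\ge Q\big(\log\log(1/\mu)+\log(1/\varepsilon)\big).$$

**Proof.** We first note that $\ell(2z)\le3\ell(z)^2$. For $z\ge0$, use $\ell(2z)\le e^{-2z}$ and $\ell(z)\ge e^{-z}\log2$. For $z\le0$, use $\ell(2z)\le2\ell(z)$ and $\ell(z)\ge\log2$. Consequently $f(2x)\le3f(x)^2$.

Work on the event of Lemma 5.2, with $K=K_{\delta/2}$. Since $t_0\le1$, we have $G_{t_0}(0)\le2m\le W$.

Suppose $x$ is centered for $t_j$. Then $e^{t_j}f(x)\le4W$ by (14), and $P(x)-t_jP(\bar x)\le W$. Therefore

$$G_{t_{j+1}}(2x)\le3(4W)^2+2W\le50W^2.$$

By (15), each iteration of the next stage lowers $G_{t_{j+1}}$ by at least $c/(4000K^2W^2)$ until the iterate is centered. So $N$ iterations suffice.

By induction, the iterate is centered for $t$ after $JN\le Q\log t$ iterations. Lemma 5.2 completes the proof. ∎

**Remark 4** The stages may be continued indefinitely with $t_j=2^j$. By (14), the iterate at the end of stage $j$ then satisfies $\|2^{-j}x-\bar x\|\le2^{1-j}KW$. Thus greedy coordinate steps on the logistic loss solve the maximum margin problem (5) to accuracy ε in $Q\log(2/\varepsilon)$ iterations.

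## 6 Conclusions and Extensions

The two losses respond differently to continuation because small μ creates different obstacles. In least squares, the iterates slow down near the affine set $Ax=b$. Continuation keeps the remaining distance proportional to their speed. In separable logistic regression, the scaled iterates do not slow down, but the solution recedes like $\log(1/\mu)$. Warm starts cannot cover that distance faster, whereas doubling can. This answers the acceleration question of [21] for separable data under Assumption 3.

The results have limits. The polynomials have high degree and do not predict observed iteration counts. Stage lengths are fixed in advance, whereas [21] uses a residual test. All weights are positive, so an intercept must be penalized. We have not treated the Gauss-Southwell-r rule or nonseparable logistic data.

Two questions seem especially relevant. What is the true polynomial order of the sharpness constant in Theorem 3.1? Is there an analogue of doubling when only some of the examples can be strictly separated?
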